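# Martingale control variates for Metropolis chains: optimal rates over all ways of simulating the chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale control variates of Belomestny, Moulines and Samsonov are built from orthogonal polynomials in the noise that drives a Markov chain. They therefore depend on how the chain is simulated, and not only on its kernel. We find the best possible decay of the variance in the polynomial degree $K$ for Random Walk Metropolis on $\mathbb R^d$, with a strongly log-concave target and a generic vector of $d$ observables. The usual accept/reject step leaves a variance of order $K^{-1/2}$. The optimal order is $K^{-1/2-1/d}$ among all simulations from Gaussian noise, and $K^{-1-2/d}$ among all simulations from log-concave noise. Both orders are attained by explicit maps. Up to a logarithm, the lower bounds persist when the simulation and the dimension of the noise depend on $K$. This follows from a dimension-free lower bound for the polynomial approximation of random vectors with an atom.

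## 1 Introduction

Ergodic averages of Markov chains are a standard tool for computing an expectation $\pi(f)$, and control variates are a standard way to make them more accurate. Most control variates for Markov chains come from an approximate solution of the Poisson equation; see Henderson and Glynn (2002) and Dellaportas and Kontoyiannis (2012). For Metropolis–Hastings chains, the one-step expectations needed in this approach are usually intractable. Remedies have been proposed by Mijatović and Vogrinc (2018), Alexopoulos et al. (2023) and Liu et al. (2026), among others.

Belomestny et al. (2022) take a different route. They write the chain as $X_l=\Phi(X_{l-1},\xi_l)$ with i.i.d. noise, expand the ergodic average in orthogonal polynomials of the $\xi_l$, and subtract the terms up to degree $K$. For an Euler scheme with step $\gamma$, they show that the resulting MAD-CV estimator has variance $O(\gamma^{K-2}/n)$. Their analysis requires a smooth $\Phi$. Random Walk Metropolis (RWM) is treated only numerically, and we know of no rate in $K$ for it.

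A kernel has many representations $\Phi$. They all give the same law to the ergodic average, but they give different MAD-CV estimators. In this paper we ask how fast the variance can decay for the best representation of a Metropolis kernel. For a non-degenerate $f:\mathbb R^d\to\mathbb R^d$, in the sense of Section 4, the answer is as follows.

| Representation | Remaining asymptotic variance |
|---|---|
| Usual accept/reject step | $K^{-1/2}$ |
| Best with Gaussian noise | $K^{-1/2-1/d}$ |
| Best with log-concave noise | $K^{-1-2/d}$ |

Thus the usual representation is suboptimal in every dimension. Its discontinuity can be removed, but the atom created by rejection cannot, and this atom determines the optimal rate.

Our main tool is a lower bound for the polynomial approximation of a random vector with an atom. Two earlier results are closest to it. The first is the Gaussian form of the tail theorem of Bourgain (2002), due to Kindler et al. (2018). It states that a two-valued function $F$ has Hermite weight at least $c\operatorname{Var}(F)/\sqrt K$ above degree $K$. It does not cover our functions, which may be continuous.

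The second is the comparison lemma of Nazarov et al. (2003) for polynomials under log-concave measures; see also Arutyunyan and Kosov (2018). Used in our argument, it would give a lower bound of order $K^{-2-4/d}$. We reach the sharp exponents by exploiting a bound on the second moment of the polynomial. We borrow the restriction to random Gaussian circles from Kane (2011) and Kindler et al. (2018), and the use of needles from Nazarov et al. (2003) and Klartag (2017).

Section 2 defines the variance under study and three representations of RWM. Section 3 contains the approximation bound, and Section 4 the optimal rates. The longer proofs are collected in Section 5.

## 2 Setup

Let $P$ be a Markov kernel on $\mathbb R^d$ with invariant law $\pi$. A *representation* of $P$ consists of a random vector $\xi\in\mathbb R^m$ and a Borel map $\Phi$ such that $\Phi(x,\xi)$ has law $P(x,\cdot)$ for every $x$. The dimension $m$ is arbitrary. We always assume that $\xi$ has a log-concave density, and we set
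$$
\omega_K=\begin{cases}\sqrt K&\text{if $\xi$ is standard Gaussian},\\ K&\text{otherwise.}\end{cases}
$$
For $F:\mathbb R^m\to\mathbb R^s$, let
$$
\mathcal E_K[F]=\min_Q\mathsf E|F(\xi)-Q(\xi)|^2,
$$
where $Q$ ranges over the $\mathbb R^s$-valued polynomials of total degree at most $K$.

Let $f:\mathbb R^d\to\mathbb R^s$, and let $g\in L^2(\pi)$ solve the Poisson equation $g-Pg=f-\pi(f)$. We study
$$
\sigma_K^2(f,\Phi)=\int\mathcal E_K[g\circ\Phi(x,\cdot)]\,\pi(\mathrm dx).\tag{1}
$$
For $K=0$ this is the usual asymptotic variance, summed over the coordinates of $f$. The next proposition identifies it for general $K$.

**Proposition 1.** *Let $X_0\sim\pi$ and $X_l=\Phi(X_{l-1},\xi_l)$. Let $V_{n,K}$ be the least mean squared error of an estimator of $\pi(f)$ of the form*
$$
\frac1n\sum_{l=1}^n\{f(X_l)-Q_l(\xi_l)\},
$$
*where $Q_l$ is a centered polynomial of degree at most $K$ whose coefficients are square integrable functions of $X_0,\xi_1,\dots,\xi_{l-1}$. Then*
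$$
\bigl|\sqrt{nV_{n,K}}-\sigma_K(f,\Phi)\bigr|\le2\|g\|_{L^2(\pi)}/\sqrt n .
$$

*Proof.* The error, multiplied by $n$, equals
$$
\sum_{l=1}^n\{g(X_l)-Pg(X_{l-1})-Q_l(\xi_l)\}+Pg(X_0)-Pg(X_n).
$$
The summands are martingale differences, and the least second moment of each is (1). ∎

The minimum $V_{n,K}$ is attained by the MAD-CV estimator with exact coefficients, since that estimator subtracts an orthogonal projection. Belomestny et al. (2022) truncate at degree $K$ in each coordinate. This lies between total degrees $K$ and $mK$, so the rates for a fixed representation are the same.

From now on $\pi\propto\mathrm e^{-U}$, and $P$ is the RWM kernel with proposal $\mathcal N(x,\gamma\mathrm I)$ and acceptance probability $\alpha(x,y)=\mathrm e^{-(U(y)-U(x))_+}$. We write $r(x)$ for the rejection probability. The standard normal density is $\varphi$, its distribution function is $N$, and $\bar N=1-N$.

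**Example 2.1 (Accept/reject).** Let $\xi=(\eta,Z)$, where $\eta$ is uniform on $[0,1]$ and $Z\sim\mathcal N(0,\mathrm I_d)$ is independent of $\eta$. Set
$$
\Phi^\circ(x,(\eta,z))=x+\sqrt\gamma\,z\,\mathbf 1\{\eta\le\alpha(x,x+\sqrt\gamma z)\}.
$$
This gives the Legendre–Hermite expansion used by Belomestny et al. (2022).

**Example 2.2 (Inversion along a random line).** As in hit-and-run sampling, we first choose a direction. For $d\ge2$, the spherical angles of a uniform point of $S^{d-1}$ are independent. Apply their quantile functions to $N(z'_1),\dots,N(z'_{d-1})$, and call the resulting point $\Theta(z')$. For $d=1$ put $\Theta=1$.

Let $\chi(u)=c_d|u|^{d-1}\mathrm e^{-u^2/2}$, normalized to be a probability density on $\mathbb R$. If $Z'$ is standard Gaussian and $u\sim\chi$ is independent of it, then $u\Theta(Z')\sim\mathcal N(0,\mathrm I_d)$. Given the direction $\theta$, the signed length of the RWM move, divided by $\sqrt\gamma$, has the law
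$$
\alpha(x,x+\sqrt\gamma u\theta)\chi(u)\,\mathrm du+r(x,\theta)\,\delta_0(\mathrm du),
$$
where $r(x,\theta)$ is the remaining mass. For $z=(t,z')\in\mathbb R^d$, let $\Psi_x(z)$ be the quantile of order $N(t)$ of this law, with $\theta=\Theta(z')$. Then
$$
\Phi^{\mathrm G}(x,z)=x+\sqrt\gamma\,\Psi_x(z)\,\Theta(z')
$$
represents the same kernel $P$ with noise $\mathcal N(0,\mathrm I_d)$. It is continuous in $z$.

**Example 2.3 (Beta noise).** Let the $d$ coordinates of $\xi$ be independent, with density $\varrho(y)=\frac{15}{16}(1-y^2)^2$ on $(-1,1)$. Let $\zeta$ be the increasing map that sends $\varrho$ to $\mathcal N(0,1)$, and set
$$
\Phi^{\mathrm B}(x,y)=\Phi^{\mathrm G}\bigl(x,(\zeta(y_1),\dots,\zeta(y_d))\bigr).
$$
The corresponding expansion is in Jacobi polynomials.

## 3 Polynomial approximation of random vectors with an atom

The following bound depends on $F$ only through the law of $F(\xi)$. It therefore applies to all representations at once.

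**Theorem 2.** *Let $F:\mathbb R^m\to\mathbb R^s$ be Borel, with $\mathsf E|F(\xi)|^2\le M^2$ and $p=\mathsf P(F(\xi)=0)\in(0,1)$. Suppose that for some $\lambda>0$,*
$$
\mathsf P(0<|F(\xi)|\le t)\le(t/\lambda)^s,\qquad t>0.\tag{2}
$$
*Put $v=p(1-p)$ and $L=\log\{K(1+M/\lambda)/v\}$. Then, for every $K\ge1$,*
$$
\mathcal E_K[F]\ge c\,\lambda^2\Bigl(\frac{v}{\omega_KL^2}\Bigr)^{1+2/s},
$$
*where $c>0$ is an absolute constant.*

*Proof.* See Section 5.2. ∎

Theorem 7 below implies that the power of $K$ is optimal for every $s$, in both classes of noise. A first consequence of Theorem 2 requires no regularity of the target.

**Corollary 3.** *Let $\pi$ be any positive density with a finite second moment. Put $f(x)=x-\int y\,P(x,\mathrm dy)$ and $v=r(1-r)$. For every representation and all $K\ge1$, $\gamma>0$,*
$$
\frac{\sigma_K^2(f,\Phi)}{\sigma_0^2(f,\Phi)}\ge c\int_{\{v>0\}}\Bigl(\frac{v(x)}{\omega_K\log^2(K/v(x))}\Bigr)^{1+2/d}\pi(\mathrm dx),
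$$
*where $c>0$ is an absolute constant.*

*Proof.* Here $g(x)=x$. Apply Theorem 2 to $F=\Phi(x,\cdot)-x$, with $s=d$ and $M^2=\gamma d$. The proposal density is at most $(2\pi\gamma)^{-d/2}$, and the unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$. Hence (2) holds with $\lambda^2=\gamma d/\mathrm e$. Finally, $\sigma_0^2\le\gamma d$. ∎

**Discussion.** For an Euler scheme, the observable in Corollary 3 has $\sigma_1^2=0$. For RWM with a differentiable $U$, we have $r(x)/\sqrt\gamma\to|\nabla U(x)|/\sqrt{2\pi}$ as $\gamma\to0$. By Fatou's lemma, for any fixed $K$ the variance ratio is then at least of order $(\gamma/\log^4\gamma^{-1})^{1/2+1/d}$. So no choice of degree and representation gives RWM the arbitrarily high powers of $\gamma$ that are available for the Euler scheme.

## 4 Random Walk Metropolis model

We now fix $\gamma>0$ and make two assumptions.

**H1.** $U\in C^2(\mathbb R^d)$ and $m_U\mathrm I\preceq D^2U\preceq M_U\mathrm I$, where $0<m_U\le M_U<\infty$.

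**H2.** $f\in C^2(\mathbb R^d,\mathbb R^s)$, and $f$, $Df$ and $D^2f$ grow at most polynomially.

Call a function $w$ *moderate* if $|w(x)|\le C_\varepsilon\mathrm e^{\varepsilon|x|^2}$ for every $\varepsilon>0$. When $Dg$ is only locally Lipschitz, $|D^2g|$ denotes its local Lipschitz constant. Call $f$ *non-degenerate* if $Dg(x)$ has rank $s$ at some point $x$.

**Lemma 4.** *Assume H1 and H2. Then $g=\sum_{n\ge0}(P^nf-\pi(f))$ is $C^1$ with a locally Lipschitz derivative, and $|g|$, $|Dg|$ and $|D^2g|$ are moderate. For $s\le d$ there is a function $f_0$ satisfying H2 such that, for every $f$, the function $f+tf_0$ is non-degenerate for all but at most $s$ values of $t$.*

*Proof.* See Section 5.3. ∎

Every non-constant scalar $f$ is non-degenerate. So is $f(x)=x$ when $U$ is radial. In that case symmetry gives $g(x)=G(|x|)x/|x|$ with $G(0)=0$ and $G\not\equiv0$, so the Jacobian $G'(G/|x|)^{d-1}$ is nonzero somewhere.

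The constants in $\lesssim$ and $\asymp$ below depend only on $U$, $\gamma$ and $f$. We start with the usual representation.

**Theorem 5.** *Assume H1 and H2, and let $f$ be non-constant. Then*
$$
\sigma_K^2(f,\Phi^\circ)\asymp K^{-1/2}.
$$
*The lower bound remains true if the polynomials in $Z$ have coefficients that are arbitrary square integrable functions of $\eta$.*

*Proof.* See Section 5.4. ∎

The next two theorems are the main result.

**Theorem 6.** *Assume H1 and H2, and let $f$ be non-degenerate.*

*(a) There is $c>0$, depending only on $U$, $\gamma$ and $f$, such that for every representation and every $K\ge1$,*
$$
\sigma_K^2(f,\Phi)\ge c\,\{\omega_K\log^2(2K)\}^{-1-2/s}.
$$

*(b) For every fixed representation, the sequence $\omega_K^{1+2/s}\sigma_K^2(f,\Phi)$ is either unbounded or bounded away from zero. In particular, it does not tend to zero.*

*Proof.* See Section 5.5. ∎

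**Theorem 7.** *Assume H1 and H2. Then*
$$
\sigma_K^2(f,\Phi^{\mathrm G})\lesssim K^{-1/2-1/d},\qquad\sigma_K^2(f,\Phi^{\mathrm B})\lesssim K^{-1-2/d}.
$$
*If $s=d$ and $f$ is non-degenerate, both relations hold with $\asymp$.*

*Proof.* See Section 5.6. ∎

**Discussion.** The maps $\Phi^{\mathrm G}$ and $\Phi^{\mathrm B}$ do not depend on $f$. They are also optimal for scalar observables, provided that the sampler is chosen first. Indeed, for a fixed representation, the scalar $f$ with $\sigma_K^2=o(\omega_K^{-1-2/d})$ form a linear subspace. By Theorem 6(b), this subspace cannot contain all the coordinates of a non-degenerate function with $s=d$, so it is proper.

We do not determine whether a representation tailored to $s<d$ given observables can attain the bound of Theorem 6. We also do not determine the correct power of the logarithm in part (a).

The lower bounds hold however the coefficients are estimated from the past, whereas the upper bounds use exact coefficients. The maps of Theorem 7 require a one-dimensional integration and inversion at each step, and we make no claim about their computing cost. Control variates that contain the acceptance indicator itself are not polynomials in the noise, so the lower bounds do not apply to them.

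## 5 Proofs

### 5.1 Notations

The letters $c$ and $C$ denote positive constants that may change from line to line. The letter $w$ denotes a moderate function of $(x,z)$, or of $x$ alone when written $w(x)$, and may also change. Moderate functions are stable under sums, products and Gaussian averaging. Under H1 they are $\pi$-integrable. The Lebesgue measure of a set $A$ is $|A|$.

In Sections 5.3–5.6 we take $\gamma=1$ and $\min U=U(0)=0$, which is possible after an affine change of variables. We put $F_x=g\circ\Phi(x,\cdot)-g(x)$, so that $\sigma_K^2=\int\mathcal E_K[F_x]\,\pi(\mathrm dx)$.

Let $q$ be a polynomial of degree at most $K$ on $[-1,1]$, and let $B=\max|q|$. We use three classical inequalities (see DeVore and Lorentz, 1993):
$$
\max|q'|\le K^2B,\qquad B^2\le\frac{(K+1)^2}2\int_{-1}^1|q|^2,\qquad\frac{|q^{(j)}(0)|}{j!}\le\mathrm eBK^j.\tag{3}
$$
The first two are due to Markov and Nikolskii. The third follows from Cauchy's estimate and Bernstein's ellipse bound, which gives $|q|\le\mathrm eB$ on the complex disc of radius $1/K$. All three extend to vector-valued $q$ by taking scalar products with unit vectors.

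### 5.2 Proof of Theorem 2

We use Lemma 8 of Section 5.7, which shows that the law of a polynomial cannot put too little mass in a spherical shell.

Let $Q$ be the orthogonal projection of $F$ on the polynomials of degree at most $K$, so that $\mathsf E|Q|^2\le M^2$. For a large absolute constant $C_0$, set
$$
\ell=\lceil C_0L\rceil,\qquad\varepsilon=\frac v{4800\,\omega_K\ell^2},\qquad\delta=\frac{\lambda\varepsilon^{1/s}}6 .
$$
Since $1+2/s\le3$, it suffices to prove that $\mathcal E_K[F]\ge\varepsilon\delta^2$. Suppose that this fails. By Chebyshev's inequality and (2), the event
$$
\{|F-Q|>\delta\}\cup\{0<|F|\le6\delta\}
$$
has probability less than $2\varepsilon$. Outside it, either $F=0$ and $|Q|\le\delta$, or $F\ne0$ and $|Q|>5\delta$. With $a=\mathsf P(|Q|<5\delta)$, we obtain
$$
\mathsf P(\delta<|Q|<5\delta)<2\varepsilon,\qquad|a-p|<2\varepsilon.\tag{4}
$$
In particular, $b=a(1-a)\ge v/2$. Since $\delta\ge\lambda\varepsilon/6$ and $L\ge\log4$,
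$$
\frac{800K^2M^2}{b\delta^2}\le\frac{C\ell^4K^4M^2}{\lambda^2v^3}\le C\ell^4\mathrm e^{4L}\le4^\ell
$$
once $C_0$ is large enough. Lemma 8 then gives $\mathsf P(\delta<|Q|<5\delta)\ge2\varepsilon$, which contradicts (4). ∎

### 5.3 Proof of Lemma 4

Under H1, as $|x|\to\infty$, we have $\langle x/|x|,\nabla U\rangle\to\infty$ and $\liminf\langle x/|x|,\nabla U/|\nabla U|\rangle>0$. By Jarner and Hansen (2000, Theorems 4.1 and 4.3), these conditions make RWM geometrically ergodic with drift function $V=\mathrm e^{U/2}$. That is, for some $\rho<1$,
$$
\int V\,\mathrm d|P^n(x,\cdot)-\pi|\le C\rho^nV(x).
$$
For $0<\varepsilon<1$, Hölder's inequality gives
$$
|P^nf(x)-\pi(f)|\le2\sup(|f|/V^\varepsilon)\,\{C\rho^nV(x)\}^\varepsilon.\tag{5}
$$
Hence $g$ is well defined and moderate, and it solves the Poisson equation.

Put $Th(x)=\int\alpha(x,y)\varphi(y-x)h(y)\,\mathrm dy$. The Poisson equation reads
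$$
g=\frac{f-\pi(f)+Tg}{T1},\tag{6}
$$
and $T1(x)\ge c\mathrm e^{-C|x|}$. It is therefore enough to bound two derivatives of $Th$ for a moderate Borel function $h$.

The level sets of $U$ are null, so $Th$ is $C^1$, with
$$
\nabla Th(x)=\int\bigl[y-x+\nabla U(x)\mathbf 1\{U(y)>U(x)\}\bigr]\alpha(x,y)\varphi(y-x)h(y)\,\mathrm dy .
$$
This is moderate. Every factor other than the indicator is locally Lipschitz in $x$ and makes a moderate contribution to $|D^2Th|$.

For the indicator, let $W(t)=|\{U\le t\}|$. Convexity gives $W(\kappa t)\le\kappa^dW(t)$ for $\kappa\ge1$, so the local Lipschitz constant of $W$ at $t>0$ is at most $dW(t)/t$. At $x\ne0$ the indicator therefore contributes at most
$$
\frac{|\nabla U(x)|^2}{U(x)}\,d\,W(U(x))\sup_{\{U\le U(x)+1\}}|h| .
$$
This is moderate because $|\nabla U|^2\le2M_UU$. The bound is uniform near $0$ and $\nabla Th$ is continuous, so it extends across the origin.

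Finally, take $f_0(x)=(\sin\kappa x_1,\dots,\sin\kappa x_s)$. By (5), its Poisson solution $g_0$ is moderate uniformly in $\kappa$. By (6),
$$
Dg_0(0)=\frac{\kappa}{T1(0)}\,[\,\mathrm I_s\ \ 0\,]+O(1),\qquad\kappa\to\infty .
$$
For large $\kappa$, the first $s\times s$ minor of $Dg(0)+tDg_0(0)$ is thus a polynomial in $t$ of degree exactly $s$. It has at most $s$ zeros. ∎

### 5.4 Proof of Theorem 5

Write $\Delta(z)=g(x+z)-g(x)$ and $\alpha=\alpha(x,x+z)$. Then $F_x=\Delta\,\mathbf 1\{\eta\le\alpha\}$.

*Upper bound.* The Hermite and Legendre differential equations give $\mathcal E_K[F]\le\mathsf E|DF|^2/K$. Let
$$
F^\varepsilon=\Delta\min\{1,(\alpha-\eta)_+/\varepsilon\}.
$$
This function differs from $F_x$ only on the strip $\alpha-\varepsilon<\eta\le\alpha$, which has probability at most $\varepsilon$ given $z$. Its derivative is at most $w/\varepsilon$ on the strip and at most $w$ elsewhere. Thus $\mathcal E_K[F_x]\le w(x)\{\varepsilon+1/(K\varepsilon)\}$. Take $\varepsilon=K^{-1/2}$ and integrate over $x$.

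*Lower bound.* Fix $x,\eta,z_2,\dots,z_d$ and regard $F_x$ as a function of $z_1$. Let $\mathcal E_K^{(1)}$ be its squared distance from the polynomials of degree at most $K$ in $z_1$. The average of $\mathcal E_K^{(1)}$ over the fixed variables is a lower bound for $\sigma_K^2$, even when the coefficients depend arbitrarily on $\eta$.

By H1, the accepted values of $z_1$ form a compact interval, possibly empty. Suppose that it is $[a_-,a_+]$ with $a_-<a_+$. Then $F_x$ is the sum of
$$
\Delta(a_-)\mathbf 1\{z_1\ge a_-\}-\Delta(a_+)\mathbf 1\{z_1>a_+\}
$$
and a Lipschitz function. The Hermite tail of the latter is $O(1/K)$.

Let $H_k$ be the normalized Hermite polynomials. The $k$-th coefficient of $\mathbf 1\{z_1>a\}$ is $\varphi(a)H_{k-1}(a)/\sqrt k$. By Szegő (1975, Section 8.22),
$$
H_k(a)=\Bigl(\frac2{\pi k}\Bigr)^{1/4}\mathrm e^{a^2/4}\bigl\{\cos(a\sqrt k-k\pi/2)+o(1)\bigr\}.
$$
The sums $\sum_{k>K}k^{-3/2}\cos(b\sqrt k)$ for $b\ne0$, and $\sum_{k>K}(-1)^kk^{-3/2}\cos(b\sqrt k)$ for any $b$, are $O(1/K)$. Squaring the coefficients and summing therefore gives
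$$
\sqrt K\,\mathcal E_K^{(1)}\longrightarrow\frac1\pi\sum_\pm|\Delta(a_\pm)|^2\varphi(a_\pm).
$$

By Fatou's lemma, it remains to show that this limit is positive on a set of positive measure. The set of pairs $(x,y)$ with $g(x)\ne g(y)$ is nonempty, open and symmetric. It therefore contains a pair with $U(y)>U(x)$ and $\partial_1U(y)\ne0$. Take $z=y-x$ and $\eta=\alpha(x,y)$. Then $z_1$ is an endpoint of a nontrivial acceptance interval, and $\Delta\ne0$ there. By the implicit function theorem, this persists for nearby values of the fixed variables. ∎

### 5.5 Proof of Theorem 6

*Part (a).* Let $\mathcal X_0$ be a ball on which $Dg$ has rank $s$. Let $\mu$ be the image under $g$ of the finite measure $\sup_{x\in\mathcal X_0}\varphi(y-x)\,\mathrm dy$. By the Hardy–Littlewood maximal theorem, $\sup_{t>0}t^{-s}\mu(B(u,t))$ is finite for almost every $u\in\mathbb R^s$. Since $g$ is a submersion on $\mathcal X_0$, this supremum is finite at $u=g(x)$ for almost every $x\in\mathcal X_0$.

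Moreover, $0<r<1$ everywhere. Hence there are a set $\mathcal X\subset\mathcal X_0$ with $\pi(\mathcal X)>0$ and constants $\lambda,M,v_0>0$ such that, for $x\in\mathcal X$, the function $F_x$ satisfies (2) and
$$
\mathsf P(F_x=0)=r(x),\qquad r(x)(1-r(x))\ge v_0,\qquad\mathsf E|F_x|^2\le M^2 .
$$
None of these objects depends on the representation. Applying Theorem 2 and integrating over $\mathcal X$ proves (a).

*Part (b).* We bound second differences of $F_x$ from below, and then follow the dyadic proof of Bernstein's inverse theorem.

Let $A_x=\{F_x=0\}$, and let $O$ be the interior of the support of $\xi$. For $x\in\mathcal X$, both $A_x$ and its complement have density points in $O$. Hence there are a closed ball $B$ with rational centre and radius, and a rational vector $z_*$, such that $B$ and $B+z_*$ lie in $O$ and
$$
|\{z\in B:z\in A_x,\ z+z_*\notin A_x\}|>0.\tag{7}
$$
There are countably many such choices. After shrinking $\mathcal X$, we may use the same $B$ and $z_*$ for all $x\in\mathcal X$. Let $\mathcal C$ be the convex hull of $B\cup(B+z_*)$. The density of $\xi$ is bounded below on a neighbourhood of $\mathcal C$.

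For an integer $n\ge2$, put $h=z_*/n$ and $\mathcal C_n=\mathcal C\cap(\mathcal C-2h)$, and define
$$
G_n(x)=\{z\in\mathcal C_n:z\in A_x,\ z+h\in A_x,\ z+2h\notin A_x\}.
$$
Suppose that $z\in B$, that $z,z+h\in A_x$, and that $z+z_*\notin A_x$. Considering the first exit of the sequence $z+jh$ from $A_x$, we find $0\le j\le n-2$ with $z+jh\in G_n(x)$. Therefore
$$
n|G_n(x)|\ge|\{z\in B:z,z+h\in A_x,\ z+z_*\notin A_x\}| .
$$
By continuity of translations in $L^1$, the right side tends to the measure in (7). Thus $\int_{\mathcal X}|G_n|\,\mathrm d\pi\ge c/n$ for large $n$.

By (2), $|\{z\in\mathcal C:0<|F_x|\le\delta\}|\le C\delta^s$. Choose $\delta=c'n^{-1/s}$ with $c'$ small. Then $|F_x(z+2h)|>\delta$ for at least half, in measure, of the pairs $(x,z)$ with $z\in G_n(x)$. With $\beta=1/2+1/s$, we obtain for large $n$
$$
[F]_n^2:=\int_{\mathcal X}\int_{\mathcal C_n}|F_x(z+2h)-2F_x(z+h)+F_x(z)|^2\,\mathrm dz\,\pi(\mathrm dx)\ge cn^{-2\beta}.\tag{8}
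$$

Polynomials of degree at most $K$ satisfy
$$
\int_{\mathcal C}|D^2Q|^2\le C\omega_K^4\,\mathsf E|Q(\xi)|^2.\tag{9}
$$
For Gaussian noise this follows from the Hermite expansion. For other noise, cover $\mathcal C$ by finitely many cubes whose closed doubles lie in $O$. Then apply the Legendre inequality $\int_{-1}^1(1-y^2)|q'|^2\le K(K+1)\int_{-1}^1|q|^2$ twice, on nested cubes.

Let $Q_K$ be the projection of $F_x$ on degree at most $K$. Write
$$
F=Q_1+\sum_{j=0}^{J-1}(Q_{2^{j+1}}-Q_{2^j})+(F-Q_{2^J}).
$$
The first term has zero second differences. The $j$-th summand has $L^2$ norm at most $\sigma_{2^j}$ in $(x,\xi)$, and the last term has norm $\sigma_{2^J}$. By (8) and (9), for all $J$ and all large $n$,
$$
cn^{-\beta}\le\sigma_{2^J}+n^{-2}\sum_{j<J}\omega_{2^j}^2\sigma_{2^j}.
$$
Suppose that $\omega_K^\beta\sigma_K$ is bounded. Since $\beta<2$, the sum is at most $C\omega_{2^J}^{2-\beta}$. Take $n=\lceil R\,\omega_{2^J}\rceil$, with a constant $R$ so large that the last term is at most half of the left side. Then $\sigma_{2^J}\ge c\,\omega_{2^J}^{-\beta}$. As $\sigma_K$ is nonincreasing, this extends to all $K$. ∎

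### 5.6 Proof of Theorem 7

By Theorem 6(b), only the upper bounds need proof.

**Step 1: the direction.** The first two derivatives of $\Theta$ are bounded. This is clear for the uniform angle. Each other angle has a density proportional to $\sin^j$ on $[0,\pi]$. Near $0$, its distribution function is the $(j+1)$-th power of a smooth local diffeomorphism. The angle is thus a smooth function of $N^{1/(j+1)}$, whose first two derivatives are bounded. The other endpoint is symmetric.

**Step 2: the length.** Write $\Psi=\Psi_x(z)$. We show that on $\{\Psi\ne0\}$,
$$
|\Psi|\le C(1+|t|),\qquad|D\Psi|\le w|\Psi|^{1-d},\qquad|D^2\Psi|\le w|\Psi|^{1-2d}.\tag{10}
$$
By symmetry, we may assume that $\Psi>0$. For $u>0$ put
$$
h(z',u)=U(x+u\Theta(z'))-U(x),\qquad\Lambda=\mathrm e^{-h_+-u^2/2},
$$
$$
S(z',u)=\int_u^\infty\mathrm e^{-h_+(z',u')}\chi(u')\,\mathrm du'.
$$
Then $\Psi$ is the solution $u$ of $S(z',u)=\bar N(t)$. Since $S\le\int_u^\infty\chi$, we have $t>0$ and $u\le C(1+t)$. Polynomial factors in $u$ may therefore be absorbed into $w$.

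With $\theta=\Theta(z')$, the function
$$
h/u=\int_0^1\langle\nabla U(x+\tau u\theta),\theta\rangle\,\mathrm d\tau
$$
increases in $u$ at rate at least $m_U/2$. Its derivative in $z'$ is at most $C(1+|x|+u)$. Hence $h_+$ is nondecreasing in $u$, and $\{u>0:h>0\}=(u^*,\infty)$ for some $u^*(z')\ge0$. Both $u^*$ and its Lipschitz constant are at most $C(1+|x|)$.

Monotonicity of $h_+$ gives, for each fixed $j$,
$$
\int_u^\infty(1+u')^j\,\mathrm e^{-h_+(z',u')}\chi(u')\,\mathrm du'\le w\Lambda.\tag{11}
$$
Implicit differentiation gives, at $u=\Psi$,
$$
D\Psi=\frac{(\varphi(t),\,D_{z'}S)}{c_du^{d-1}\Lambda},\qquad D_{z'}S=-\int_{u\vee u^*}^\infty D_{z'}h\;\mathrm e^{-h}\chi\,\mathrm du'.
$$

We claim that the numerator and its local Lipschitz constant in $(t,z',u)$ are at most $w\Lambda$. For $\varphi(t)$, use $\varphi(t)+|\varphi'(t)|\le C(1+t)^2\bar N(t)$, the identity $\bar N(t)=S$, and (11). The integral $D_{z'}S$, and the term obtained by differentiating its integrand, are also bounded by (11).

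It remains to consider the lower limit of integration. Moving $u$ contributes at most $w\Lambda$. Moving $u^*$ matters only when $u\le u^*$. In that case $h_+(z',u)=0$, and the contribution is at most $w\chi(u^*)\le w\mathrm e^{-u^2/2}=w\Lambda$. This proves the claim.

The logarithm of the denominator has local Lipschitz constant at most $w/u$. Consequently $|D\Psi|\le wu^{1-d}$, and
$$
|D^2\Psi|\le wu^{1-d}(1+u^{-1})(1+|D\Psi|)\le wu^{1-2d}.
$$
This proves (10).

**Step 3: removing the short moves.** Let $F_x$ correspond to $\Phi^{\mathrm G}$. By Lemma 4, Step 1 and (10), on $\{\Psi\neq 0\}$ we have
$$
|F_x|\le w|\Psi|,\qquad|DF_x|\le w|\Psi|^{1-d},\qquad|D^2F_x|\le w|\Psi|^{1-2d}.
$$
Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $[-1,1]$. For $0<\delta\le1$ put $F^\delta=\kappa(\Psi/\delta)F_x$. Since $\Psi$ is continuous, $F^\delta$ has a locally Lipschitz derivative on all of $\mathbb R^d$. The product rule gives
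$$
|F_x-F^\delta|\le w\delta\,\mathbf 1\{0<|\Psi|\le\delta\},\qquad|DF^\delta|+|D^2F^\delta|\le w|\Psi|^{1-2d}\,\mathbf 1\{|\Psi|\ge\delta/2\}.
$$

On $\{0<|\Psi|\le1\}$, the tail $\bar N(|t|)$ is at least the accepted mass of $[1,2]$ or of $[-2,-1]$. This mass is at least $c\mathrm e^{-C|x|}$, so $\mathrm e^{t^2/2}\le C\mathrm e^{C|x|}$ there. Given $z'$, the event $0<|\Psi|\le\varepsilon$ has probability at most $C\varepsilon^d$. For every moderate $w$ and $\varepsilon\le1$, it follows that
$$
\mathsf E\bigl[w\,\mathrm e^{|Z|^2/3}\,\mathbf 1\{0<|\Psi|\le\varepsilon\}\bigr]\le w(x)\varepsilon^d .
$$
On $\{|\Psi|>1\}$ we use $\mathsf E[w\,\mathrm e^{|Z|^2/3}]\le w(x)$. Summing over dyadic ranges of $|\Psi|$, and using $2-3d<0$, we obtain
$$
\mathsf E|F_x-F^\delta|^2\le w(x)\delta^{d+2},\qquad\mathsf E\bigl[w\,\mathrm e^{|Z|^2/3}(|DF^\delta|+|D^2F^\delta|)^2\bigr]\le w(x)\delta^{2-3d}.\tag{12}
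$$

**Step 4: polynomial approximation.** For Gaussian noise, let $\mathcal L=\sum_i(\partial_i^2-z_i\partial_i)$. Its eigenvalue on Hermite polynomials of degree $k$ is $-k$.

For Beta noise, regard $F^\delta$ as a function of $y$ through $z_i=\zeta(y_i)$, and let $\mathcal L=\sum_i\{(1-y_i^2)\partial_i^2-6y_i\partial_i\}$. Its eigenvalue on a product of Jacobi polynomials of degrees $k_1,\dots,k_d$ is $-\sum_ik_i(k_i+5)$. We have
$$
\bar N(|\zeta|)\asymp(1-y^2)^3,\qquad\zeta'=\varrho/\varphi(\zeta),\qquad\zeta''=\zeta'(\varrho'/\varrho+\zeta\zeta').
$$
The usual Gaussian tail bounds then give
$$
\zeta'\le\frac C{1-y^2},\qquad|\zeta''|\le\frac{C(1+|\zeta|)}{(1-y^2)^2},\qquad\frac1{(1-y^2)^2}\le C(1+|\zeta|)\,\mathrm e^{\zeta^2/3}.
$$

In both cases, therefore,
$$
|\mathcal LF^\delta|^2\le w\,\mathrm e^{|z|^2/3}(|DF^\delta|+|D^2F^\delta|)^2,
$$
where the derivatives on the right are taken in $z$. For fixed $x$ and $\delta$, the function $F^\delta$ and these derivatives are moderate. Integration by parts against the eigenfunctions thus produces no boundary terms.

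All eigenvalues above degree $K$ have modulus at least $\omega_K^2/d$. By Parseval's identity, $\mathcal E_K[F^\delta]\le d^2\omega_K^{-4}\,\mathsf E|\mathcal LF^\delta|^2$. Together with (12), this yields
$$
\mathcal E_K[F_x]\le w(x)\bigl(\delta^{d+2}+\omega_K^{-4}\delta^{2-3d}\bigr).
$$
Taking $\delta=\omega_K^{-1/d}$ and integrating over $x$ gives $\sigma_K^2\lesssim\omega_K^{-1-2/d}$. ∎

### 5.7 Auxiliary lemmas

**Lemma 8.** *Let $Q:\mathbb R^m\to\mathbb R^s$ be a polynomial of degree at most $K$, where $K\ge1$, and let $\delta>0$. Put $a=\mathsf P(|Q(\xi)|<5\delta)$, and assume that $b=a(1-a)>0$. If an integer $\ell\ge1$ satisfies*
$$
4^\ell\ge800K^2\,\mathsf E|Q(\xi)|^2/(b\delta^2),\tag{13}
$$
*then*
$$
\mathsf P(\delta<|Q(\xi)|<5\delta)\ge\frac b{1200\,\omega_K\ell^2}.
$$

We deduce this from a statement on the line.

**Lemma 9.** *Let $\mu$ be a measure with a positive continuous density on a compact interval $I$. Let $q:I\to\mathbb R^s$ be continuous, with $\max|q|\ge5\delta$. Suppose that on every subinterval of mass at most $h$, the density varies by a factor of at most $2$, and $q$ is uniformly within $\delta$ of a polynomial of degree at most $\ell$. Then*
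$$
\mu(\delta<|q|<5\delta)\ge\frac{\min\{\mu(|q|<5\delta),h\}}{12\ell^2}.
$$

*Proof.* Each component $J_0$ of $\{|q|<5\delta\}$ has an endpoint $t_0$ with $|q(t_0)|=5\delta$. Let $J\subset\bar J_0$ be the interval with endpoint $t_0$ and mass $\min\{\mu(J_0),h\}$. Let $\tilde q$ be the approximating polynomial on $J$.

We have $|\tilde q(t_0)|\ge4\delta$ and $|\tilde q|\le6\delta$ on $J$. By (3), $|\tilde q'|\le12\ell^2\delta/|J|$ on $J$. Hence $\delta<|q(t)|<5\delta$ for all $t\in J$ with $0<|t-t_0|<|J|/(6\ell^2)$. These points have mass at least $\mu(J)/(12\ell^2)$. Summing over the components proves the lemma. ∎

*Proof of Lemma 8 for Gaussian noise.* Let $Z$ and $Z'$ be independent copies of $\xi$, and put $q(t)=Q(Z\cos t+Z'\sin t)$. This is a stationary trigonometric polynomial. Its covariance is $\sum_{k\le K}W_k\cos^kt$, where $W_k$ is the squared norm of the $k$-th Hermite component of $Q$.

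The function $\cos^kt$ is the characteristic function of a sum $S_k$ of $k$ independent signs. Therefore
$$
\mathsf E|q^{(j)}(t)|^2=\sum_kW_k\,\mathsf ES_k^{2j}\le(2j-1)!!\,K^j\,\mathsf E|Q|^2\le(j!)^2K^j\,\mathsf E|Q|^2 .
$$
Put $h=1/(2\sqrt K)$. On $[(i-1)h,(i+1)h]$, the function $q$ differs from its Taylor polynomial of degree $\ell$ at $ih$ by at most
$$
R_i=\sum_{j>\ell}\frac{h^j|q^{(j)}(ih)|}{j!},\qquad\text{where }\ \mathsf ER_i^2\le4^{-\ell}\,\mathsf E|Q|^2 .
$$
Every subinterval of $[0,2\pi]$ of length at most $h$ lies in one of these intervals, with $1\le i\le14\sqrt K$. By (13) and a union bound, all these $R_i$ are at most $\delta$ outside an event of probability at most $b/2$.

Let $\tau$ be the proportion of $t\in[0,2\pi]$ such that $|q(t)|<5\delta\le|q(t+\pi/2)|$. These two values of $q$ are independent, so $\mathsf E\tau=b$. Outside the exceptional event, Lemma 9 with Lebesgue measure gives
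$$
|\{t\in[0,2\pi]:\delta<|q(t)|<5\delta\}|\ge\frac{h\tau}{12\ell^2}.
$$
This inequality is trivial when $\tau=0$. Taking expectations and using $\tau\le1$, we get
$$
\mathsf P(\delta<|Q|<5\delta)\ge\frac b{96\pi\sqrt K\,\ell^2}.\qquad∎
$$

*Proof of Lemma 8 for log-concave noise.* First let $\mu$ be a log-concave law on $\mathbb R$, with density $\rho$ and distribution function $G$. Let $q$ be a polynomial of degree at most $K$ such that
$$
\mu(|q|<5\delta)=a,\qquad\mu(|q|^2)\le2\,\mathsf E|Q|^2.\tag{14}
$$
Put $I=G^{-1}([b/4,1-b/4])$. Both $\{|q|<5\delta\}$ and its complement have mass at least $b/2$ in $I$.

The function $\rho\circ G^{-1}$ is positive and concave on $(0,1)$. For $y\in I$ and $y'$ in the interior of the support, this implies
$$
|\rho(y')/\rho(y)-1|\le4|G(y')-G(y)|/b.\tag{15}
$$
Let $R=b/(12\rho(y))$. By (15), the set $\{y':|G(y')-G(y)|\le b/8\}$ contains $[y-R,y+R]$, and $\rho\ge\rho(y)/2$ there. The mean of $|q|^2$ over $[y-R,y+R]$ is thus at most $24\,\mathsf E|Q|^2/b$.

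Apply (3) on this interval. On $|t-y|\le R/(2K)$, the Taylor polynomial of degree $\ell$ at $y$ approximates $q$ with squared error at most
$$
96\,\mathrm e^2K^24^{-\ell}\,\mathsf E|Q|^2/b<\delta^2 .
$$
Put $h=b/(48K)$. By (15), an interval of mass at most $h$ that contains $y$ has length at most $2h/\rho(y)=R/(2K)$, and $\rho$ varies on it by a factor less than $2$. Lemma 9 now gives
$$
\mu(\delta<|q|<5\delta)\ge\frac b{576K\ell^2}.\tag{16}
$$
This settles the case $m=1$.

For $m\ge2$, assume first that $\xi$ has a smooth positive density. Let $A=\{|Q|<5\delta\}$. We apply the localization theorem of Klartag (2017, Theorem 1.2) to the function $\mathbf 1_A-a$, which has mean zero and vanishes nowhere. The theorem expresses the law of $\xi$ as a mixture of probability measures, each of which has a log-concave density on a line and gives mass $a$ to $A$.

By Markov's inequality, the components that satisfy (14) have total weight at least $1/2$. Averaging (16) gives the lower bound $b/(1152K\ell^2)$.

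For a general log-concave density, add a small independent Gaussian vector to $\xi$. The resulting density is smooth, positive and log-concave. As the perturbation vanishes, the law converges in total variation and all moments converge. The strict inequalities $96\,\mathrm e^2<800$ and $1152<1200$ allow us to pass to the limit. ∎
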